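# Trading Memory for Competition in Prophet Secretary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prophet secretary problem with resource augmentation, an online algorithm sees $k$ copies of every reward in random order. It must obtain a $(1-\epsilon)$-fraction of the expected maximum of the original instance. Write $L=\ln(1/\epsilon)$. Ezra and Garbuz showed that activation-based algorithms, which remember nothing, need $\Theta(L/\ln L)$ copies, and that unrestricted algorithms need $\Theta(\sqrt L)$. We ask how far the first bound can be improved with $s$ memory states, given free access to the step number, the identity of the current reward, and a random seed.

For $s\le L^{o(1)}$ we show that the competition complexity is $(1+o(1))\frac{L}{(s+1)\ln L}$. In particular, the leading constant for activation-based algorithms is $1/2$. For every fixed $\delta>0$, the complexity is $\Theta(\frac{L}{s\ln L})$ when $s\le L^{1/2-\delta}$, and $\Theta(\sqrt L)$ when $s\ge L^{1/2+\delta}$. Between these ranges we determine it up to a factor of $O(\ln^2L)$. Our lower bound implies that attaining the optimal order $\Theta(\sqrt L)$ requires $\Omega(\sqrt L)$ states.

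## 1 Introduction

A simple mechanism can often match a complicated one if it has more bidders. Bulow and Klemperer [5] proved the first result of this kind, and the number of extra bidders required is now called the *competition complexity*. Feldman, Friedler and Rubinstein [12] considered the version in which a $(1-\epsilon)$-fraction of the benchmark is enough. Brustle et al. [3, 4] brought it to sequential pricing and prophet inequalities.

Ezra and Garbuz [10] studied this measure for the prophet secretary problem [9], where rewards arrive in random order. They found a large gap between two kinds of algorithms. An *activation-based* algorithm [6] decides on each reward from its identity, value and arrival time alone, and it needs $\Theta(L/\ln L)$ copies, where $L=\ln(1/\epsilon)$. A general algorithm needs only $\Theta(\sqrt L)$. Their algorithm for the latter bound maintains a real-valued statistic of the set of rewards seen so far.

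The two classes differ only in what they remember. The gap leaves open how much memory is needed to cross it. A few bits might suffice, since the algorithm has a clock and randomness and needs only a rough idea of what has already arrived. A few bits might also be of no use at all. We show that neither is the case: memory and competition can be exchanged at an essentially inverse-linear rate.

### 1.1 Our Contribution

We consider streaming algorithms that carry one of $s$ states from each arrival to the next. Nothing else is restricted. A transition may depend arbitrarily on the instance, the step number, the current reward's type, copy index and value, and an unlimited random seed. Let $K_s(\epsilon)$ be the $(1-\epsilon)$-competition complexity of this class. The table summarizes our results, with $\epsilon\to0$ and $\delta\in(0,1/2)$ fixed.

| Algorithms | Competition complexity | Source |
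|---|---|---|
| Activation-based | $\Theta(L/\ln L)$ | [10] |
| Activation-based | $(\frac12+o(1))\,L/\ln L$ | Thm. 4.1 |
| $s\le L^{o(1)}$ states | $(1+o(1))\,\frac{L}{(s+1)\ln L}$ | Thm. 4.1 |
| $s\le L^{1/2-\delta}$ states | $\Theta_\delta\big(\frac{L}{s\ln L}\big)$ | Thm. 3.1 |
| $s\ge L^{1/2+\delta}$ states | $\Theta_\delta(\sqrt L)$ | Thm. 3.1 |
| General | $\Theta(\sqrt L)$ | [10] |

For every $s$ we prove the lower bound
$$K_s(\epsilon)=\Omega\Big(\sqrt L+\frac{L}{s\ln(2+L/s^2)}\Big).$$
When $s=L^{1/2+o(1)}$, our upper bound is within a factor of $O(\ln^2L)$ of this. We do not determine the exact order in that range.

**Implications of our results.** The $O(\sqrt L)$ guarantee of [10] cannot be obtained with $o(\sqrt L)$ states, and no constant amount of memory improves the order $L/\ln L$. Nevertheless, each additional state helps. One bit lowers the leading constant from $1/2$ to $1/3$, and two bits lower it to $1/5$. Our algorithms are personalized posted prices and never use the value of a rejected reward.

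### 1.2 Our Techniques

An algorithm must balance two errors. It may settle too early for a mediocre reward, or it may let all the reliable rewards pass and end with nothing.

**Hardness.** We extend the two-type instance of [10], and pad it with zero rewards as in their Remark 4.1. The main step shows that an $s$-state algorithm either accepts an input with $O(s)$ nonzero rewards or rejects one containing all $k$ reliable rewards. Deleting loops, as in the pumping lemma, does not prove this, because the state may change at every step. Instead, for each $m$ we track the fullest input that the algorithm confuses with an input having at most $m$ nonzero rewards.

This potential adapts the interval labeling of Ajtai et al. [1] and the potential function of Wang [13], both developed for deterministic approximate counting. Their arguments produce a single bad input. We need a lower bound on the probability of bad inputs when every reward has its own identity and arrives exactly once. We obtain it by running the argument under random restrictions on the identities and averaging.

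The exact constant uses a third type of reward, with an intermediate value. The algorithm is forced to let the reliable type and almost all of the intermediate type pass, each with probability about $k^{-k}$. The top type then fails with probability about $k^{-(s-1)k}$. Together these give the exponent $s+1$.

**Algorithms.** We combine a decreasing threshold with a counter that is reset at fixed times, as in a fixed-window rate limiter. When the counter overflows, the arriving reward is offered a lower threshold. Few rewards can pass without this offer, yet an early overflow is very unlikely. As in [8, 10], we compare the algorithm with the prophet by approximate stochastic dominance.

### 1.3 Further Related Work

**Competition complexity.** For i.i.d. rewards and for copies arriving in blocks, the complexity is $\Theta(\ln L)$ [3, 4]. Correlated rewards are treated in [11], and Azar and Biran [2] study cost minimization. These works do not bound the algorithm's memory. To our knowledge, [10] gives the best previous bounds for our question.

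**Prophet secretary.** Without added copies, competitive ratios were obtained by blind strategies in [8] and by activation-based algorithms in [6]. Recent preprints address the optimal ratio [14] and non-adaptive algorithms [15]. Correa et al. [7] give streaming algorithms for i.i.d. rewards from an unknown distribution. In our setting the distributions are known, and memory serves only to track arrivals.

### 1.4 Organization

Section 2 gives the model and two tools, which are proved in Appendix A. Section 3 treats an arbitrary number of states. Section 4 finds the leading constant when there are few states.

## 2 Model

**Prophet secretary with copies.** An instance consists of independent non-negative rewards $V_i\sim F_i$ for $i\in[n]$. Let $\mathrm{OPT}=\max_iV_i$, and assume $0<\mathbb E[\mathrm{OPT}]<\infty$. The algorithm faces $N=nk$ independent rewards $V_{i,j}\sim F_i$, $j\in[k]$, in uniformly random order. We call $i$ the *type* and $(i,j)$ the *label* of $V_{i,j}$. The algorithm may accept one reward, at the moment it arrives. Its value $\mathrm{ALG}$ is $0$ if it accepts nothing.

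**Algorithms with $s$ states.** A deterministic $s$-state algorithm consists of an initial state and measurable maps
$$\delta_r:[s]\times[n]\times[k]\times\mathbb R_{\ge0}\to[s]\cup\{\text{accept}\},\qquad r\in[N].$$
At step $r$ it applies $\delta_r$ to its state and to the current label and value. A randomized $s$-state algorithm chooses a deterministic one using a seed independent of the input. The algorithm may depend on the instance and on $k$.

**Definition 2.1 (Competition Complexity).** $K_s(\epsilon)$ is the least $k$ for which every instance has an $s$-state algorithm with $\mathbb E[\mathrm{ALG}]\ge(1-\epsilon)\mathbb E[\mathrm{OPT}]$.

We also use the worst-case loss
$$\epsilon^*(k,s)=\sup_F\ \inf_{s\text{-state ALG}}\Big(1-\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\Big).$$
Thus $\epsilon^*(K_s(\epsilon),s)\le\epsilon$, and $\epsilon^*(k,s)<\epsilon$ implies $K_s(\epsilon)\le k$.

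**Continuous-time model.** We describe our algorithms using independent uniform arrival times in $[0,1]$. This costs no states. The seed draws $N$ uniform times and assigns the $r$-th smallest to step $r$. An activation-based algorithm activates each reward independently, with a probability depending on its label, value and time, and accepts the first activated reward. It is therefore a one-state algorithm.

**Simplifying assumptions and notations.** For upper bounds we assume continuous distributions, as in [10]. Atoms are handled by independent uniform tie-breakers stored in the seed. For a *level* $x>0$, choose $\tau(x)$ with $\Pr[\mathrm{OPT}\le\tau(x)]=e^{-x}$. The *weight* of type $i$ at level $x$ is $w_i(x)=-\ln F_i(\tau(x))$. Each $w_i$ is non-decreasing, and $\sum_iw_i(x)=x$.

**Probability tools.** We use $1-e^{-w}\ge\frac12\min\{w,1\}$ for $w\ge0$, and two standard inequalities.

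- *Chernoff's bound.* A sum of independent variables in $[0,c]$ with mean at most $\mu<S$ is at least $S$ with probability at most $(e\mu/S)^{S/c}$.
- *Chebyshev's integral inequality.* Non-negative non-increasing functions $f_i$ on $[0,1]$ satisfy $\prod_i\int f_i\le\int\prod_if_i$.

### 2.1 Preliminaries

**Bucket algorithms.** Let $k\ge5$ and $\ell(t)=\max\{1/4,\,kt/20\}$. A bucket algorithm has the following parameters:

- a set $\mathcal M$ of *monitored* labels, each with a positive integer *charge*;
- an integer *capacity* $S\ge1$ and a level $y\in[1/4,k/20]$;
- a horizon $T\in[2/k,1]$, with $[0,T]$ divided into $B$ equal intervals called *buckets*.

A monitored reward is *discounted* if it arrives after time $T$, or if the charge that has arrived in its bucket, including its own, is at least $S$. This status is defined by the arrival times, whether or not the algorithm has stopped. A reward arriving at time $t$ faces the threshold $\tau(\max\{\ell(t),y\})$ if it is discounted, and $\tau(\ell(t))$ otherwise. The first reward exceeding its threshold is accepted.

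The algorithm stores the charge in the current bucket, capped at $S-1$, so it has $S$ states. In each bucket, the undiscounted monitored rewards have total charge at most $S-1$. Let $q$ be the probability of accepting nothing, and let
$$\Phi=\mathbb E[\text{number of discounted rewards in }[0,T]]+|\mathcal M|e^{-kT/5}.$$

**Lemma 2.1.** *Suppose $\Phi\le\frac1{10}e^{-(y-w_i(y))}$ for every type $i$ with a monitored copy. Then $\mathbb E[\mathrm{ALG}]\ge(1-q)\mathbb E[\mathrm{OPT}]$.*

The hypothesis holds when $\mathcal M=\emptyset$, and whenever $\Phi\le e^{-y}/10$. With unit charges, a bucket with $m$ monitored arrivals contains $(m-S+1)^+\le\binom mS$ discounted rewards. In that case
$$\Phi\le B\,(|\mathcal M|T/B)^S+|\mathcal M|e^{-kT/5}.\tag{1}$$

**Hard instances.** Our lower bounds use $n\ge12$ types:

- a *safe* type, always of value $1$;
- a *middle* type, of value $0$ with probability $p_2$ and $v_2$ otherwise;
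- a *top* type, of value $0$ with probability $p_3$ and $v_3$ otherwise;
- $n-3$ *null* types, always of value $0$.

By conditioning on the seed, it suffices to consider deterministic algorithms. We may also assume that a zero is never accepted, since moving to an arbitrary state instead cannot lower the reward.

**Words.** The *window* consists of the first $W\le N/2$ steps. We draw three independent auxiliary objects:

- a uniformly random sequence $\beta_1,\dots,\beta_W$ of distinct null labels;
- independent uniformly random middle labels $\gamma_1,\dots,\gamma_W$;
- a uniformly random ordering $\sigma$ of the safe labels.

A *word* $X$ on consecutive steps of the window assigns to each step a blank, a safe label or a middle label, with no label repeated. Its *size* $|X|$ is its number of labels. It *fits* if every middle label at a step $r$ equals $\gamma_r$, and its safe labels appear in the order $\sigma$. Let $X[\beta]$ be the sequence obtained by replacing each blank at a step $r$ with $\beta_r$.

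To run the algorithm on $X$, we run it on $X[\beta]$ with every middle reward having value $v_2$. The word is *accepted* if the algorithm accepts at some step. Otherwise it is *rejected*, and it ends in some state. Appending a blank to a rejected word leaves it rejected.

For a word with $b$ middle labels and $d$ safe labels, let $\mu(X)=n^{-b}\,d!/N^d$.

**Lemma 2.2.** *For every fixed set $\mathcal S$ of sequences of $W$ distinct labels,*
$$\Pr[\text{the window's label sequence is in }\mathcal S]\ \ge\ e^{-12W/n}\ \mathbb E_{\beta,\gamma,\sigma}\sum_{X\text{ fits},\ X[\beta]\in\mathcal S}\mu(X).$$

## 3 Algorithms with Any Number of States

**Theorem 3.1.** *For all sufficiently small $\epsilon$ and all $s\ge1$,*
$$\Omega\Big(\sqrt L+\frac{L}{s\ln(2+L/s^2)}\Big)\le K_s(\epsilon)\le O\Big(\sqrt{L\ln L}+\frac{L\ln L}{s}\Big).$$
*Moreover, fix $\delta\in(0,1/2)$ and let $\epsilon\to0$. Then $K_s(\epsilon)=\Theta_\delta(\frac L{s\ln L})$ for $s\le L^{1/2-\delta}$, and $K_s(\epsilon)=\Theta_\delta(\sqrt L)$ for $s\ge L^{1/2+\delta}$.*

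Section 3.1 proves the upper bounds and Section 3.2 the lower bounds.

### 3.1 Any Number of States: Algorithm

Fix a constant $R_0\ge e$ such that $8e\ln R/\sqrt R\le R^{-1/5}$ for all $R\ge R_0$.

**Lemma 3.1.** *Let $k$ be sufficiently large. Let $h,c$ be integers with $50\le h\le k/R_0$, $1\le c\le k$ and $ch\le s$. Put $R=k/h$ and $\rho=c\sqrt R$. Then*
$$\epsilon^*(k,s)\le\exp\Big(-\frac{kh\ln R\,\ln\rho}{160\ln k}\Big).$$

*Proof.* Set $y=\frac h{10}\ln R\le k/40$ and $T=10y/k=(\ln R)/R$. The function $h\ln(k/h)$ increases for $h\le k/e$, so $e^y\ge(k/50)^5\ge20k^4$.

Write $w_i=w_i(y)$. Partition the types into a light class, with $w_i<1$, and classes with $w_i\in[\rho^j,\rho^{j+1})$ for $j\ge0$. Since $\rho\le k^{3/2}$, there are at most $2+\ln k/\ln\rho\le4\ln k/\ln\rho$ nonempty classes. Hence some class has total weight
$$U\ge\frac{y\ln\rho}{4\ln k}.$$
It suffices to give a bucket algorithm that satisfies the hypothesis of Lemma 2.1 and has $q\le e^{-kU/4}$.

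**Case 1: the class is light.** Monitor nothing. Every threshold after time $1/2$ is at most $\tau(y)$. A copy of a light type $i$ therefore exceeds its threshold with probability at least $\frac12(1-e^{-w_i})\ge w_i/4$. These events are independent, so $q\le e^{-kU/4}$.

**Case 2: the class is not light.** Let $u$ be its largest weight. Monitor all copies of its types, and give type $i$ the charge $c_i=\lceil cw_i/u\rceil\le c$. Since $w_i>u/\rho$ and $c\le\rho$,
$$cw_i/u\le c_i\le2\rho w_i/u.$$
Set $S=ch$ and $B=\lfloor kU/(2hu)\rfloor\ge kU/(4hu)$.

The undiscounted monitored rewards have total weight at most $BSu/c\le kU/2$. So for every choice of arrival times, the discounted rewards have total weight at least $kU/2$. This gives $q\le e^{-kU/2}$.

The expected charge in a bucket is at most $(T/B)\cdot2\rho kU/u\le8\sqrt R\,TS$. By Chernoff's bound, the charge reaches $S$ with probability at most
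$$(8e\sqrt R\,T)^h\le R^{-h/5}=e^{-2y}.$$
Also $e^{-kT/5}=e^{-2y}$, and both $|\mathcal M|$ and $B$ are at most $k^2$. Thus $\Phi\le2k^4e^{-2y}\le e^{-y}/10$, as required. ∎

*Proof of the upper bounds in Theorem 3.1.* For $s<50$, use the one-state bound $O(L/\ln L)$ of [10, Theorem 4.1]. For $s\ge50$, apply Lemma 3.1 as follows, where $C$ is a large constant.

| Range | $k$ | $h$ | $c$ | Exponent in Lemma 3.1 |
|---|---|---|---|---|
| all $s$ | $\lceil C(\sqrt{L\ln L}+\frac{L\ln L}s)\rceil$ | $\min\{s,\lfloor k/R_0\rfloor\}$ | $1$ | $\Omega(kh/\ln L)$ |
| $s\le L^{1/2-\delta}$ | $\lceil\frac{CL}{s\ln L}\rceil$ | $s$ | $1$ | $\Omega(\delta^2ks\ln L)$ |
| $s\ge L^{1/2+\delta}$ | $\lceil C\sqrt L\rceil$ | $\lfloor k/R_0\rfloor$ | $\lfloor L^{\delta/2}\rfloor$ | $\Omega(\delta k^2)$ |

For large $L$ we have $\ln k\le2\ln L$ in every row, and $R\ge L^\delta$ in the second. Each exponent exceeds $L$ once $C$ is large enough, depending on $\delta$ in the last two rows. ∎

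### 3.2 Any Number of States: Hardness

**Lemma 3.2.** *Fix $\beta$, $\sigma$, a block of $2k$ consecutive steps of the window, and a state at the start of the block. Consider fitting words on this block with no middle labels. Either one of size at most $\min\{2s,k\}$ is accepted, or one of size $k$ is rejected.*

*Proof.* If $2s\ge k$, any such word of size $k$ proves the claim. So assume that $2s<k$ and that no such word of size at most $2s$ is accepted. Number the safe labels $1,\dots,k$ according to $\sigma$.

For $0\le m\le2s$ and $0\le r\le2k$, let $f_m(r)$ be the largest $x$ for which there are words $P,Q$ on the first $r$ steps of the block such that:

- the labels of $Q$ are exactly $1,\dots,x$, in this order;
- $P$ has at most $m$ labels, which are increasing and lie in $\{1,\dots,x\}$;
- $P$ and $Q$ are rejected and end in the same state.

Blank words show that $f_m(r)$ is well defined. It is non-decreasing in $m$, and appending blanks shows that it is non-decreasing in $r$.

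Suppose $P,Q$ attain $f_m(r)$ and end in state $a$. Then $f_m(r)$ is the largest $x$ such that some rejected word of length $r$ with labels $1,\dots,x$ in order ends in $a$, since otherwise we could replace $Q$. For fixed $r$, this number depends only on $a$. Hence $f_0(r)\le\dots\le f_{2s}(r)$ takes at most $s$ distinct values. In particular, $f_m(r)=f_{m+1}(r)$ for at least $s+1$ indices $m<2s$.

Suppose $f_{2s}(r)<k$. For each such index $m$, take words $P,Q$ attaining $f_m(r)$ and append the label $f_m(r)+1$ to both. The extension of $P$ fits and has size at most $m+1\le2s$, so it is rejected. The extension of $Q$ is then rejected too, and ends in the same state. Therefore
$$f_{m+1}(r+1)\ge f_m(r)+1=f_{m+1}(r)+1.$$

If $f_{2s}(2k)<k$, the sum $\sum_{m=1}^{2s}f_m$ grows by at least $s+1$ in each of the $2k$ steps. This is impossible, because the sum is at most $2sk$. Thus $f_{2s}(2k)=k$, which gives a rejected word of size $k$. ∎

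**Lemma 3.3.** *There is an absolute constant $C$ such that, for all $k,s\ge1$ and $h=\min\{s,k\}$,*
$$\epsilon^*(k,s)\ge\exp\big(-Ckh\ln(5k/h)\big).$$

*Proof.* Take $W=2k$ and $n=\lceil12k/h\rceil$. Then $N\le13k^2/h$ and $e^{-12W/n}\ge e^{-2h}$. The middle type is not needed, so let $p_2=1$. Set
$$\alpha=\tfrac12e^{-2h}\Big(\frac h{5k}\Big)^{4h},\qquad p_3=\frac\alpha2,\qquad\eta=\tfrac12e^{-2h}\Big(\frac{p_3}{en}\Big)^k,\qquad v_3=1+\frac\eta\alpha\le2.$$
Apply Lemma 3.2 to the whole window. One of its two outcomes has probability at least $1/2$ over $(\beta,\sigma)$.

**Case 1: a word $X$ of size at most $2h$ is accepted.** The quantity $d!/N^d$ is non-increasing for $d\le N$. Hence
$$\mu(X)\ge\frac{(2h)!}{N^{2h}}\ge\Big(\frac{2h}{eN}\Big)^{2h}\ge\Big(\frac h{5k}\Big)^{4h}.$$
Apply Lemma 2.2 to the sequences of safe and null labels on which the algorithm accepts. This gives $\Pr[\mathrm{ALG}\le1]\ge\alpha$.

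**Case 2: a word $X$ of size $k$ is rejected.** Here $\mu(X)=k!/N^k\ge(en)^{-k}$. Apply Lemma 2.2 to the rejected sequences of safe and null labels that contain all the safe labels. Independently of the order, all top rewards are zero with probability $p_3^k$. This gives $\Pr[\mathrm{ALG}=0]\ge\eta$.

In both cases,
$$v_3-\mathbb E[\mathrm{ALG}]=\Pr[\mathrm{ALG}=0]+\frac\eta\alpha\Pr[\mathrm{ALG}\le1]\ge\eta.$$
On the other hand, $v_3-\mathbb E[\mathrm{OPT}]=p_3\eta/\alpha=\eta/2$. Since $\mathbb E[\mathrm{OPT}]\le2$, the relative loss is at least $\eta/4$. Finally, $\ln(4/\eta)=O(kh\ln(5k/h))$. ∎

*Proof of the lower bounds in Theorem 3.1.* For $k=K_s(\epsilon)$, Lemma 3.3 gives $L\le Ckh\ln(5k/h)$. The right side increases with $h\le k$, so $k=\Omega(\sqrt L)$.

It remains to show that $k=\Omega\big(L/(s\ln(2+L/s^2))\big)$. This is immediate if $k\ge L/s$. If $k<s$, then $L/s<L/k=O(k)$. Otherwise $s\le k<L/s$, and the claim follows from $L\le Cks\ln(5L/s^2)$. The lower bounds for the two special ranges of $s$ are consequences of the general one. ∎

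## 4 Algorithms with Few States

**Theorem 4.1.** *Let $\epsilon\to0$ and $1\le s\le L^{o(1)}$. Then*
$$K_s(\epsilon)=(1+o(1))\frac{L}{(s+1)\ln L}.$$
*The $(1-\epsilon)$-competition complexity of activation-based algorithms is $(\frac12+o(1))L/\ln L$.*

Throughout this section, let $\Lambda=10(s+1)\ln k$. The two lemmas below assume $k\ge2$ and $\Lambda^{100}\le k$, which together force $\Lambda\ge5000$.

### 4.1 Few States: Algorithm

**Lemma 4.1.** *If $k\ge2$ and $\Lambda^{100}\le k$, then $\epsilon^*(k,s)\le(\Lambda^8/k)^{(s+1)k}$. For $s=1$, this guarantee is achieved by an activation-based algorithm.*

*Proof.* We use bucket algorithms with unit charges, capacity $S=s$ and horizon $T=\Lambda/k$. Then $e^{-kT/5}=k^{-2(s+1)}$. For $s=1$ every monitored reward is discounted, so such an algorithm is activation-based. Put
$$y_0=\Lambda^3,\qquad t_0=20y_0/k\le1/2,\qquad\theta=(\Lambda^5/k)^s.$$
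In each case we check the hypothesis of Lemma 2.1 and bound $q$.

**Case 1: $\sum_i\min\{w_i(y_0),1\}\ge\Lambda$.** Monitor nothing. All thresholds after time $1/2$ are at most $\tau(y_0)$. Hence $q\le e^{-k\Lambda/4}\le k^{-(s+1)k}$.

From now on assume that Case 1 fails. Call type $i$ *heavy* if $w_i(y_0)\ge1$, and *light* otherwise. There are fewer than $\Lambda$ heavy types, and the light types have total weight less than $\Lambda$ at level $y_0$. So some type $i^*$ has $w_{i^*}(y_0)\ge\Lambda^2-1$. Let
$$a(y)=y-w_{i^*}(y)=\sum_{i\ne i^*}w_i(y).$$

**Case 2: some $y\in[y_0,k/20]$ satisfies $e^{-a(y)}\ge\theta k/y$.** Use this level $y$ and $B=\lceil k\Lambda/y\rceil$ buckets. Monitor $sB$ copies of type $i^*$, which is possible since $sB\le2sk/\Lambda^2\le k$. By (1),
$$\Phi\le\frac{2k\Lambda}y\Big(\frac{\Lambda^2}k\Big)^s+k^{-s}\le\frac{\theta k}{10y}\le\frac{e^{-a(y)}}{10}.$$
Thus Lemma 2.1 applies. At least $sB-(s-1)B=B$ rewards are always discounted. Moreover, $a(y)\le s\ln k\le y/2$, so $w_{i^*}(y)\ge y/2$. Therefore $q\le e^{-By/2}\le e^{-k\Lambda/2}\le k^{-(s+1)k}$.

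**Case 3: $e^{-a(y)}<\theta k/y$ for every $y\in[y_0,k/20]$.** If $s=1$, monitor nothing and put $y_1=1/4$. If $s\ge2$, use the level
$$y_1=\ln\frac1{k\theta}=(s-1)\ln k-5s\ln\Lambda\in[1/4,\Lambda/10],$$
take $B=\lceil k/\Lambda^2\rceil$, and monitor all copies of the heavy types. Then $|\mathcal M|\le k\Lambda$, and (1) gives
$$\Phi\le2k(\Lambda^4/k)^s\le k\theta/10=e^{-y_1}/10.$$
For every $s$, therefore, Lemma 2.1 applies and $e^{-y_1}\le k\theta$.

We compare $q$ with its value when every reward is discounted. Let
$$z(t)=\max\{\ell(t),y_1\},\qquad I_i=\int_0^1e^{-w_i(z(t))}\,dt.$$
We claim that
$$q\le\Big(e^2\prod_iI_i\Big)^k.\tag{2}$$
For $s=1$ this is immediate, since $z=\ell$. Let $s\ge2$. Given the arrival times, the probability of accepting nothing is the product of the individual rejection probabilities. At most $sB$ heavy rewards are undiscounted. Each of them has rejection probability at most $e^{y_1}e^{-w_i(z(t))}$. Together they cost a factor of at most $e^{sBy_1}\le e^k$.

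For a light type we have $I_i\ge t_0/e$. The functions $\ell$ and $z$ differ only before time $20y_1/k$, so
$$\int_0^1e^{-w_i(\ell(t))}dt\le I_i+\frac{20y_1}kw_i(y_1)\le I_i\Big(1+\frac{e\,y_1w_i(y_1)}{y_0}\Big).$$
Over all light types, the factors in parentheses multiply to at most $\exp(ey_1^2/y_0)\le e$. Since the arrival times are independent, (2) follows.

We now bound the product in (2). Since $w_{i^*}(y_0)-w_{i^*}(y_1)\ge\ln k\ge\ln(1/t_0)$,
$$I_{i^*}\le t_0e^{-w_{i^*}(y_1)}+e^{-w_{i^*}(y_0)}\le2t_0e^{-w_{i^*}(y_1)}.$$
For the other types,
$$\prod_{i\ne i^*}I_i\le\int_0^1e^{-a(z(t))}dt\le t_0e^{-a(y_1)}+\int_{t_0}^1\frac{20\theta}t\,dt\le t_0e^{-a(y_1)}+\theta\Lambda.$$
Here the first inequality is Chebyshev's, and the second uses the assumption of this case with $y=kt/20$. Multiplying the two bounds and using $e^{-y_1}\le k\theta$, we get
$$\prod_iI_i\le2t_0\big(t_0e^{-y_1}+\theta\Lambda\big)\le840\,\Lambda^6\theta/k.$$
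By (2), $q\le(\Lambda^8\theta/k)^k\le(\Lambda^8/k)^{(s+1)k}$. ∎

### 4.2 Few States: Hardness

**Lemma 4.2.** *If $k\ge2$ and $\Lambda^{100}\le k$, then $\epsilon^*(k,s)\ge(k\Lambda^8)^{-(s+1)k}$.*

*Proof.* Set
$$W_1=\lceil k\Lambda^2\rceil,\qquad W=W_1+2k,\qquad n=12W\le k\Lambda^3,\qquad g=\lceil2k/\Lambda\rceil.$$
Then $N\le k^3$, and the factor in Lemma 2.2 is $1/e$. Define the instance by
$$\alpha_2=\frac{N^{-3s}}{24},\qquad\alpha_3=\frac{kn^{-s}}6,\qquad p_2=\frac{\alpha_2}4,\qquad p_3=\frac{\alpha_3}4,$$
$$\eta=\frac{p_3^{\,k}\,p_2^{\,g}}{24\,(en^2)^k},\qquad v_2=1+\frac\eta{\alpha_2},\qquad v_3=v_2+\frac\eta{\alpha_3}\le3.$$
We show that every deterministic $s$-state algorithm satisfies at least one of
$$\Pr[\mathrm{ALG}\le v_2]\ge\alpha_3,\qquad\Pr[\mathrm{ALG}\le1]\ge\alpha_2,\qquad\Pr[\mathrm{ALG}=0]\ge\eta.\tag{3}$$
Given any arrival order, all middle rewards in the window have value $v_2$ with probability at least $(1-p_2)^k\ge1/2$. This accounts for one factor of $1/2$ in each bound below.

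First consider fitting words on the first $r\le W_1$ steps that contain no safe labels. For $0\le m\le s$, let $f_m(r)$ be the largest size of such a word $Q$ that is rejected and ends in the same state as some such rejected word $P$ with $|P|\le m$. This quantity is determined by $\beta,\gamma_1,\dots,\gamma_r$. As in Lemma 3.2, it is non-decreasing in $m$ and $r$. It also equals the largest size of such a word ending in the common state. Hence $f_0(r),\dots,f_s(r)$ take at most $s$ distinct values.

For each $r<W_1$, use $\beta,\gamma_1,\dots,\gamma_r$ to choose an index $m<s$ with $f_m(r)=f_{m+1}(r)$, and words $P,Q$ attaining $f_m(r)$. Call step $r+1$ *fresh* if $\gamma_{r+1}$ occurs in neither word. At a fresh step we append $\gamma_{r+1}$ to both words, with two possible outcomes:

- The extension of $P$, which has size at most $s$, is accepted. We call this step a *hit*.
- Both extensions are rejected and end in the same state. Then $f_{m+1}(r+1)\ge f_{m+1}(r)+1$.

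Since $\sum_{m=1}^sf_m\le sk$, all but at most $sk$ fresh steps are hits.

**Case 1: $\Pr[f_s(W_1)<k-g]\ge1/2$.** Whenever $f_s(r)<k-g$, step $r+1$ is fresh with conditional probability at least $(g-s)/k\ge1/\Lambda$. By monotonicity, $\Pr[f_s(r)<k-g]\ge1/2$ for every $r\le W_1$. So the expected number of hits is at least
$$\frac{W_1}{2\Lambda}-sk\ge k.$$
After padding with blanks to length $W$, each hit gives an accepted fitting word with $\mu\ge n^{-s}$. These words are distinct, because their last labels are at different steps. Apply Lemma 2.2 to the accepted sequences of middle and null labels. It gives
$$\Pr[\mathrm{ALG}\le v_2]\ge\frac12\cdot\frac1e\cdot kn^{-s}\ge\alpha_3.$$

**Case 2: $\Pr[f_s(W_1)\ge k-g]>1/2$.** On this event, take $P,Q$ attaining $f_s(W_1)$. They satisfy $|P|\le s$ and $|Q|\ge k-g$. Apply Lemma 3.2 to the last $2k$ steps of the window, starting from the common state of $P$ and $Q$, and let $Y$ be the word it provides. One of the following two events has probability at least $1/4$ over $(\beta,\gamma,\sigma)$.

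*(a) $Y$ is accepted and $|Y|\le2s$.* The concatenation $PY$ fits and has $\mu(PY)\ge N^{-3s}$. On this word the algorithm accepts a safe reward. Apply Lemma 2.2 to the sequences without top labels on which a safe reward is accepted. It gives
$$\Pr[\mathrm{ALG}\le1]\ge\frac12\cdot\frac1e\cdot\frac14N^{-3s}\ge\alpha_2.$$

*(b) $Y$ is rejected and $|Y|=k$.* The concatenation $QY$ fits, is rejected, and has $\mu(QY)\ge n^{-k}(en)^{-k}$. Apply Lemma 2.2 to the rejected sequences that contain no top label, all safe labels, and at least $k-g$ middle labels. After such a window, all remaining rewards are zero with probability at least $p_3^kp_2^g$. Hence
$$\Pr[\mathrm{ALG}=0]\ge\frac12\cdot\frac1e\cdot\frac14(en^2)^{-k}p_3^kp_2^g\ge\eta.$$

This proves (3). It follows that
$$v_3-\mathbb E[\mathrm{ALG}]=\Pr[\mathrm{ALG}=0]+\frac\eta{\alpha_2}\Pr[\mathrm{ALG}\le1]+\frac\eta{\alpha_3}\Pr[\mathrm{ALG}\le v_2]\ge\eta.$$
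On the other hand,
$$v_3-\mathbb E[\mathrm{OPT}]=\frac\eta{\alpha_2}p_2p_3+\frac\eta{\alpha_3}p_3\le\frac\eta2.$$
Since $\mathbb E[\mathrm{OPT}]\le3$, the relative loss is at least $\eta/6$.

Finally, $\ln(1/p_2)\le5+9s\ln k\le\Lambda$ and $g\le3k/\Lambda$, so $p_2^{-g}\le e^{3k}$. Therefore
$$\frac6\eta\le144\Big(\frac{24e^4n^{s+2}}k\Big)^k\le\big(24e^5k^{s+1}\Lambda^{3s+6}\big)^k\le(k\Lambda^8)^{(s+1)k}.\qquad∎$$

*Proof of Theorem 4.1.* Fix $\delta>0$ and let $k=\lceil(1+\delta)L/((s+1)\ln L)\rceil$. Then $\ln k=(1-o(1))\ln L$ and $\Lambda=k^{o(1)}$. By Lemma 4.1, these $k$ copies suffice for all small $\epsilon$.

Conversely, let $k=K_s(\epsilon)$. We have just shown that $k\le L$, and Theorem 3.1 gives $k=\Omega(\sqrt L)$. So again $\Lambda=k^{o(1)}$, and Lemma 4.2 gives
$$L\le(s+1)k\ln(k\Lambda^8)\le(1+o(1))(s+1)k\ln L.$$

For the last statement, every activation-based algorithm has one state, and the one-state algorithm of Lemma 4.1 is activation-based. ∎

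## A Proofs of the Preliminary Lemmas

*Proof of Lemma 2.1.* Every threshold is at most $\tau(1/4)$. Since $1-e^{-w}$ is subadditive,
$$\Pr[\text{no acceptance by time }t]\le\prod_i\big(1-t(1-e^{-w_i(1/4)})\big)^k\le e^{-kt(1-e^{-1/4})}\le e^{-kt/5}.\tag{4}$$
We show that $\Pr[\mathrm{ALG}>v]\ge(1-q)\Pr[\mathrm{OPT}>v]$ for every $v\ge0$. Integrating over $v$ then proves the lemma.

**Case 1: $v\ge\tau(1/4)$.** Fix a label $(i,j)$. Let $G$ be the event that the other rewards satisfy two conditions: none with value above $\tau(1/4)$ arrives by time $2/k$, and no bucket receives a total charge of $S$ or more from them.

By the convexity bound $1-t+te^{-w}\ge e^{-tw}$, the first condition holds with probability at least $e^{-1/2}$. The second fails with probability at most $\Phi\le1/10$. So $\Pr[G]\ge1/2$.

The event $G$ is independent of the arrival time of $(i,j)$. Suppose $G$ holds and $(i,j)$ arrives by time $2/k\le T$. Then every earlier reward is undiscounted, faces $\tau(1/4)$, and is rejected. Thus the algorithm reaches $(i,j)$ with probability at least $1/k$. Reaching it is independent of its value, and a value above $v$ is always accepted. Hence
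$$\Pr[\mathrm{ALG}>v]\ge\sum_i\Pr[V_i>v]\ge\Pr[\mathrm{OPT}>v].$$

**Case 2: $\tau(k/20)\le v<\tau(1/4)$.** Write $\Pr[\mathrm{OPT}\le v]=e^{-x}$, where $x\in[1/4,k/20]$. Almost surely no reward lies between $v$ and $\tau(x)$, so we may take $v=\tau(x)$.

Until time $20x/k$, undiscounted rewards face thresholds of at least $v$. If $\mathrm{ALG}\le v$, then either nothing is accepted by that time, or $x<y$ and a discounted reward of value at most $v$ is accepted. By (4), the first event has probability at most $e^{-4x}\le e^{-x}/2$.

For the second event, (4) shows that the expected number of discounted rewards that the algorithm reaches is at most $\Phi$. Whether a reward is reached and discounted is independent of its value. The function $x-w_i(x)$ is non-decreasing, so a reward of type $i$ has value at most $v$ with probability
$$e^{-w_i(x)}\le e^{-x}e^{\,y-w_i(y)}.$$
By the hypothesis, the second event has probability at most $e^{-x}/10$. Hence $\Pr[\mathrm{ALG}\le v]\le e^{-x}=\Pr[\mathrm{OPT}\le v]$.

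**Case 3: $v<\tau(k/20)$.** Every threshold is at least $\tau(k/20)$, so $\Pr[\mathrm{ALG}>v]\ge1-q$. ∎

*Proof of Lemma 2.2.* Write $(a)_W=a(a-1)\cdots(a-W+1)$. There are $(N)_W$ equally likely label sequences for the window, and $(N-3k)_W$ choices of $\beta$.

A sequence of the form $X[\beta]$ determines $X$, and it determines $\beta$ outside $|X|$ positions. It therefore arises from at most $N^{|X|}$ choices of $\beta$. Thus
$$|\mathcal S|\ge\sum_\beta\ \sum_{X:\,X[\beta]\in\mathcal S}N^{-|X|}.$$
Dividing by $(N)_W$, the probability in the lemma is at least
$$\frac{(N-3k)_W}{(N)_W}\ \mathbb E_\beta\sum_{X:\,X[\beta]\in\mathcal S}N^{-|X|}.$$
Since $W\le N/2$ and $n\ge12$, the leading ratio is at least $(1-6/n)^W\ge e^{-12W/n}$.

A fixed word with $b$ middle labels and $d$ safe labels fits with probability $k^{-b}/d!$ over $(\gamma,\sigma)$. Since $N=nk$, we have $N^{-|X|}=\Pr[X\text{ fits}]\cdot\mu(X)$. Substituting this identity completes the proof. ∎
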